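# Gaussian noise and the unknown variance barrier in matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carpentier, Klopp, Löffler and Nickl showed that, in the Bernoulli model of matrix completion, honest Frobenius confidence sets cannot adapt to the rank when the error variance is unknown. We study which noise models cause this failure. Consider an $m\times m$ matrix with bounded entries and rank at most $k\to\infty$, of which $n\ge m^{1+\eta}$ entries are observed on average, and let $k$ be smaller than $\sqrt{n/m}$ by a suitable logarithmic factor. Suppose that the errors are i.i.d. with four moments and that their law is known up to a scale in a compact interval. We prove that adaptive confidence sets then exist if and only if this law is not Gaussian. It is already enough to know finitely many standardised moments, not all Gaussian, and a bound on a higher moment.

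The main step is an honest and adaptive bound on the part of the loss that comes from large entrywise errors. This bound needs no information on the shape of the noise. In the original model it gives adaptive confidence sets in every entrywise $L^q$ norm, $2<q<\infty$, for ranks up to a power of $n/m$. For $n\asymp m^2$ we show that the rank restriction $\sqrt m$ cannot be improved in general, apart from logarithms.

## 1 Introduction

In the *Bernoulli model* of matrix completion, an unknown matrix $M\in\mathbb R^{m_1\times m_2}$ is observed through the pairs $(B_{ij},Y_{ij})$, where
$$Y_{ij}=B_{ij}(M_{ij}+\epsilon_{ij}).\tag{1.1}$$
The $B_{ij}$ are i.i.d. Bernoulli variables with mean $p=n/(m_1m_2)$, independent of the errors. Put $d=m_1+m_2$. A matrix of rank $k_0$ with bounded entries can be estimated with mean squared error of order $k_0d/n$ per entry, without knowing $k_0$ [15]. We ask whether this accuracy can be certified. A confidence set should cover every matrix of rank at most $k$ (*honesty*), and it should shrink at the rate for rank $k_0$ whenever the true rank is $k_0\le k$ (*adaptation*).

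Carpentier, Klopp, Löffler and Nickl [7] proved that such sets exist in Frobenius norm if the error variance is known, or if entries can be sampled repeatedly. A computable construction for known variance is given in [6]. It is also shown in [7] that adaptation fails in (1.1) when the variance is unknown and $k\to\infty$. This parallels the negative results of Baraud [3] for Gaussian means and of Cai and Guo [5] for sparse regression. Entrywise inference is possible under incoherence and signal strength conditions [10], but these exclude the matrices that cause the difficulty.

In the lower bound of [7], the whole error distribution is chosen adversarially. That bound does not tell us whether ignorance of the variance is itself the obstacle, or which estimation errors escape detection. Our contributions address both questions.

First, large entrywise errors can be controlled with no information on the shape of the noise. For independent errors with a common unknown variance and bounded fourth moments, and for $k\le\sqrt{n/d}/\log^3d$, we bound honestly and adaptively the loss carried by errors above any fixed level (Theorem 3.2). Adaptive confidence sets then exist *in the model of* [7] in every entrywise $L^q$ norm with $2<q<\infty$, for $k$ up to a power of $n/d$ (Theorem 3.3).

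Second, for the Frobenius norm we give a criterion that covers smooth parametric noise families and models defined by moment restrictions (Theorems 4.3 and 4.4). Take square matrices with $n\ge m^{1+\eta}$, and let $k\to\infty$ in the range above. *If the errors have a known law with four moments, multiplied by an unknown scale in a compact interval, then adaptive confidence sets exist if and only if that law is not Gaussian* (Corollary 4.5). No density or smoothness is assumed.

Third, for $n\asymp m^2$ there is a second threshold at rank $\sqrt m$. For example, suppose that the errors have zero skewness and a known excess kurtosis $\kappa$, and that the bounds on the entries and on the eighth moment are large enough. The largest rank that permits adaptation is then bounded if $\kappa=0$, is of order $\sqrt m$ up to logarithms if $\kappa>0$, and is of order $m$ if $\kappa<0$ (Corollary 4.6).

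The mechanism is as follows. Once large errors are controlled, the remaining estimation error is small in every entry. To first order it acts on the law of the residuals like a Gaussian convolution. Only for Gaussian noise can this be mistaken for a change of scale.

The exceptional role of the Gaussian law is familiar from errors-in-variables regression [17], finite mixtures [13] and partially linear models [14]. The second derivative in our criterion is the classical score for neglected heterogeneity [11], and an unknown noise scale in deconvolution is studied in [4]. We obtain the radius by estimating the loss on held-out data, following [18]. The step that uses low rank is a sup-norm covering bound which depends on the dimensions only logarithmically (Lemma 3.1). It combines an ordering by leverage scores with sketches of inner products [1, 8, 16]. Sup-norm covers are used in a related way in [21].

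Section 2 defines adaptation and the centre of our confidence sets. Section 3 treats errors of unknown shape, and Section 4 treats errors whose shape is partly known. Section 5 concludes. Proofs and auxiliary results are in Sections 6 and 7.

### 1.1 Notation & assumptions

We write $N=m_1m_2$ and $D=n/d$. Every row and column contains at least $D$ observations on average. Since $n\le N\le d^2/4$, we have $n^{-1/2}\le1/D$ and $D\le pd\le d$. Entrywise norms and inner products are normalised:
$$\|A\|_q^q=\frac1N\sum_{i,j}|A_{ij}|^q,\qquad \langle A,A'\rangle=\frac1N\sum_{i,j}A_{ij}A'_{ij}.$$
Thus $\|\cdot\|_2$ is the normalised Frobenius norm. We write $\|A\|_\infty=\max|A_{ij}|$, $\|A\|_{\rm op}$ for the operator norm, and $|C|_q$ for the $\|\cdot\|_q$-diameter of a set $C$. For a known $a>0$ and $1\le k\le\min(m_1,m_2)$, let
$$\mathcal A(a,k)=\{A:\ \|A\|_\infty\le a,\ \operatorname{rank}A\le k\}.$$
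The projection of $z\in\mathbb R$ onto $[-b,b]$ is $[z]_b$. The Hellinger distance is given by $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. It dominates total variation, and $H^2$ is subadditive over products. Constants do not depend on $n,m_1,m_2,k,k_0$, and limits are taken as $d\to\infty$.

**Assumption 1.1.** The errors $\epsilon_{ij}$ are independent and centred, have a common variance $\sigma^2$, and satisfy $\mathbb E\epsilon_{ij}^4\le U^4$ for a known $U$.

The errors need not be identically distributed, and $\sigma$ is unknown. The bounded errors of [7] are a special case.

## 2 Adaptive confidence sets and minimax completion

**Definition 2.1.** Fix a class of error distributions, an exponent $q\in[2,\infty)$ and a sequence $(n,m_1,m_2,k)$. We say that *adaptive confidence sets exist in $L^q$* if for every $\alpha>0$ there are a constant $K$ and possibly randomised sets $C_n$ with the following property. For all large $d$, all error distributions in the class, all $1\le k_0\le k$ and all $M\in\mathcal A(a,k_0)$,
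$$\mathbb P(M\in C_n)\ge1-\alpha,\qquad \mathbb P\big(|C_n|_q^q\le Kk_0/D\big)\ge1-\alpha.$$

For $q=2$ the rate $k_0/D$ is the one used in [7]. When $p\le1/2$ and $k_0\le D/2$, it cannot be improved for any $q$ or any noise law. To see this, let $m_1\ge m_2$ and take $k_0$ disjoint groups of $\lceil1/p\rceil$ columns. On each row of each group, let $M$ equal an independent random constant $\pm a$. Each such constant is unobserved with probability at least $1/16$, so every estimator has $\|\cdot\|_q^q$-risk at least a multiple of $a^qk_0/D$.

Our negative results use the usual reduction to testing, as in [7, Section 2].

**Lemma 2.2.** *Suppose that for every $L>0$ there is a prior on matrices and admissible error distributions with the following two properties.*

1. *With probability tending to one, $M\in\mathcal A(a,k)$ and $\|M\|_q^q\ge L/D$.*
2. *For large $d$, the law of the data is within total variation distance $1/4$ of an admissible law with $M=0$.*

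*Then adaptive confidence sets do not exist in $L^q$.*

Indeed, take $\alpha<1/4$ and $L>K$. The event $\{0\in C_n,\ |C_n|_q^q\le K/D\}$ has probability at least $1-2\alpha$ when $M=0$, and at most $\alpha+o(1)$ under the prior. This contradicts the second property.

All our confidence sets have the same centre. Assign each of the $N$ cells to one of two folds $S_1,S_2$ by an independent fair coin. Singular value thresholding [9, 15] gives the following preliminary estimators.

**Lemma 2.3.** *Let Assumption 1.1 hold and let $D\ge\log^2d$. There are estimators $\hat M^1,\hat M^2\in\mathcal A(a,k)$, where $\hat M^s$ uses only the partition and the data outside $S_s$, with the following property. For $1\le k_0\le k$ and $M\in\mathcal A(a,k_0)$, with probability at least $1-2/d$,*
$$\max_s\|\hat M^s-M\|_2^2\le C(a,U)\,k_0/D.$$

Let $\tilde M$ equal $\hat M^s$ on $S_s$, and put
$$\Delta=M-\tilde M,\qquad G=\hat M^1-\hat M^2,\qquad R_{ij}=Y_{ij}-\tilde M_{ij}.$$
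Then $\|\Delta\|_\infty\le2a$, the matrix $G$ is observable, and $R_{ij}=\Delta_{ij}+\epsilon_{ij}$ on observed cells. On the event of Lemma 2.3, for some $C_0=C_0(a,U)$,
$$\|\Delta\|_2^2+\|G\|_2^2\le C_0k_0/D.\tag{2.1}$$

## 3 Errors of unknown shape

### 3.1 A non-asymptotic bound for the large entrywise errors

For $0<\tau\le2a$ we construct an upper confidence bound for
$$\mathcal E_\tau=\frac1N\sum_{i,j}\Delta_{ij}^2\,\mathbf 1\{|\Delta_{ij}|>\tau\}.$$
Errors that concentrate on a few rows or columns can be found by comparing rows and columns with each other, since the common variance cancels. The other large errors can be found by a search over few patterns, because of the next lemma.

**Lemma 3.1.** *Consider the $m_1\times m_2$ matrices of rank at most $r$ whose rows and columns all have squared Euclidean norm at most $V$. For each $\eta>0$ there is a finite set $\mathcal N(r,V,\eta)$ that approximates all of them to within $\eta$ in $\|\cdot\|_\infty$ and satisfies*
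$$\log|\mathcal N(r,V,\eta)|\le C\,rV\eta^{-2}\log^2d,$$
*where $C$ is a universal constant.*

For large enough constants $C_1,C_2$ depending on $a,U$, set
$$\beta=\frac{C_1\log d}{\sqrt D},\qquad \zeta_\tau=\frac{C_2\,k\log^3d}{\tau^2D^{3/2}},\qquad u(y)=\min(y^2,\sqrt D).$$
For row $i$ define
$$\hat e_i=\frac1{pm_2}\sum_jB_{ij}u(R_{ij})-\frac1n\sum_{i',j}B_{i'j}u(R_{i'j})+\frac1{m_2}\sum_jG_{ij}^2,$$
and define $\hat e'_j$ for column $j$ symmetrically. A row or column is *heavy* if its statistic exceeds $2\beta$, and *light* otherwise. Put
$$\hat Q=\frac1{m_1}\sum_{i\text{ heavy}}\hat e_i+\frac1{m_2}\sum_{j\text{ heavy}}\hat e'_j.$$
Let $\mathcal W_\tau$ be obtained from $\mathcal N(2k,6\beta d,\tau/32)$ by setting to zero all entries of absolute value at most $\tau/4$. With $b_0=16(4a^2+U^2)$, define
$$\hat S_\tau=\max_{W\in\mathcal W_\tau}\Big\{\frac2n\sum_{i,j}B_{ij}[W_{ij}R_{ij}]_{b_0}-\|W\|_2^2\Big\},$$
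$$\hat{\mathcal E}_\tau=2\hat Q+148\|G\|_2^2+36(\hat S_\tau+\zeta_\tau).$$
This statistic uses neither $\sigma$ nor $k_0$.

**Theorem 3.2.** *Let Assumption 1.1 hold, and let $D\ge\log^2d$, $1\le k_0\le k\le\sqrt D$ and $0<\tau\le2a$. There is $C=C(a,U)$ such that for every $M\in\mathcal A(a,k_0)$, with probability at least $1-C/d$,*
$$\mathcal E_\tau\le\hat{\mathcal E}_\tau\le C\Big(\frac{k_0}D+\frac{k\log^3d}{\tau^2D^{3/2}}\Big).$$

### 3.2 Confidence sets in entrywise norms

Summing over dyadic levels $\tau$ gives the positive part of the next theorem.

**Theorem 3.3.** *Let $2<q<\infty$, and consider all errors satisfying Assumption 1.1.*

*(a) Adaptive confidence sets exist in $L^q$ if*
$$k\le\big(\sqrt D/\log^4d\big)^{\min(q/2-1,\,1)}.$$

*(b) If $m_1=m_2=m$, $n\asymp m^2$, $U\ge2$ and $k/\sqrt m\to\infty$, they do not exist. This remains true if the errors are known to be bounded by $2$.*

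Thus for $q\ge4$ and $n\asymp m^2$, the critical rank is $\sqrt m$ up to logarithms. For $q=2$, by contrast, adaptation fails however slowly $k$ grows [7].

## 4 Errors of partly known shape

We return to the Frobenius norm. Information on the noise is expressed through test functions whose expectations are known up to a finite-dimensional parameter.

**Assumption 4.1.** Let $\Theta$ be a compact convex subset of a Euclidean space. For $\theta\in\Theta$, let $\mathcal F_\theta$ be a nonempty class of centred laws with fourth moments at most $U^4$. The errors are independent, and their laws belong to $\mathcal F_\theta$ for one unknown $\theta$. There is a finite or countable list of functions $g_1(y)=y$, $g_2(y)=y^2$, $g_3,\dots$ with the following properties.

1. For each $l$, the value $\mu_l(x,\theta)=\int g_l(x+y)F(dy)$ is the same for all $F\in\mathcal F_\theta$. Also, $\int g_l(x+y)^2F(dy)$ is bounded uniformly in $|x|\le2a$, $\theta$ and $F$.
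2. The functions $\mu_l$, $\partial_x\mu_l$, $\partial_x^2\mu_l$ and $\nabla_\theta\mu_l$ are continuous on $[-2a,2a]\times\Theta$.
3. The map $\theta\mapsto(\mu_l(0,\theta))_l$ is injective. At each $\theta$, the vectors $\nabla_\theta\mu_l(0,\theta)$ span the ambient space.

This implies Assumption 1.1. Define the continuous functions
$$\psi_l(x,\theta)=\frac{\mu_l(x,\theta)-\mu_l(0,\theta)-x\,\partial_x\mu_l(0,\theta)}{x^2},\qquad \psi_l(0,\theta)=\tfrac12\partial_x^2\mu_l(0,\theta).$$

**Definition 4.2.** A probability measure $\gamma$ on $[-2a,2a]$ is *absorbed* at $\theta$ if there is a vector $h$ such that
$$\int\psi_l(x,\theta)\,\gamma(dx)=h\cdot\nabla_\theta\mu_l(0,\theta)\quad\text{for all }l.\tag{4.1}$$

The measure $\gamma$ describes how the squared loss is divided among errors of different sizes. Equation (4.1) says that a small loss with this profile looks, to first order, like a change of $\theta$. The point mass $\delta_0$ corresponds to errors that are small in every entry. If the variance is known, no measure is absorbed. If only $g_1,g_2$ are available and $\theta=\sigma$, every measure is absorbed. These are the two cases considered in [7].

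### 4.1 Existence and non-existence of adaptive confidence sets

**Theorem 4.3.** *Let Assumption 4.1 hold.*

*(a) If $\delta_0$ is not absorbed at any $\theta\in\Theta$, adaptive confidence sets exist in $L^2$ for $k\le\sqrt D/\log^3d$.*

*(b) If no probability measure is absorbed at any $\theta\in\Theta$, they exist for $D\ge\log^2d$ and $k\le c_1D$. The constant $c_1>0$ depends only on $a$ and the noise model.*

For the converse, we call the model *regular* at an interior point $\theta$ of $\Theta$ if the following conditions hold.

- Each $\mathcal F_{\theta'}$ consists of one law, with density $f_{\theta'}$, and the family is differentiable in quadratic mean at $\theta$.
- The list $(g_l)$ contains $\cos ty$ and $\sin ty$ for all rational $t$.
- The density $f=f_\theta$ is positive, and $x\mapsto f(\cdot-x)$ is twice continuously differentiable as a map into $\mathbb H=L^2(dy/f)$.

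**Theorem 4.4.** *Let $m_1=m_2=m$. Adaptive confidence sets do not exist in $L^2$ in any of the following cases.*

*(a) The model is regular at $\theta$, the measure $\delta_0$ is absorbed at $\theta$, $n\asymp m^2$ and $k\to\infty$.*

*(b) The model is regular at $\theta$, some probability measure on $[-a,a]$ is absorbed at $\theta$, $n\asymp m^2$ and $k/\sqrt m\to\infty$.*

*(c) The errors are i.i.d. $N(0,\sigma^2)$ with $\sigma$ in a nondegenerate interval, $n\ge m^{1+\eta}$ for some $\eta>0$, and $k\to\infty$.*

For regular models with $n\asymp m^2$, both conditions of Theorem 4.3 are therefore necessary, apart from boundary points of $\Theta$ and the factor two in the support of $\gamma$.

### 4.2 The case of an unknown scale

Let $\epsilon_{ij}=\sigma Z_{ij}$, where the $Z_{ij}$ are independent with mean zero and variance one. The scale $\sigma$ is unknown in $[\sigma_-,\sigma_+]$, with $0<\sigma_-<\sigma_+<\infty$. We consider two models.

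- **Known shape.** The $Z_{ij}$ have a known common law $F$ with finite fourth moment.
- **Known moments.** For some $r\ge3$, the moments $\mathbb EZ_{ij}^l=z_l$, $l\le r$, are known, and $\mathbb EZ_{ij}^{2r}\le U'$. The laws are otherwise arbitrary and may vary with $(i,j)$. The constant $U'$ is at least the $2r$-th moment of $N(0,1)$.

**Corollary 4.5.** *Let $m_1=m_2=m$, let $n\ge m^{1+\eta}$ for some $\eta>0$, and let $k\to\infty$ with $k\le\sqrt D/\log^3d$. With known shape, adaptive confidence sets exist in $L^2$ if and only if $F\ne N(0,1)$. With known moments, they exist if and only if some $z_l$ differs from the corresponding moment of $N(0,1)$.*

To describe larger ranks, put $\Psi_\gamma(t)=\int(e^{itx}-1-itx)x^{-2}\gamma(dx)$, where the integrand equals $-t^2/2$ at $x=0$. Let $\mathcal L$ be the class of laws with characteristic function
$$\exp\Big(2\int_0^1\Psi_\gamma(st)\,\frac{ds}s\Big),\tag{4.2}$$
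where $\gamma$ is a compactly supported probability measure. These laws are self-decomposable [19], have variance one, and have a Gaussian component of variance $\gamma(\{0\})$. The choice $\gamma=\delta_0$ gives $N(0,1)$, and the other point masses give centred generalised Dickman laws.

Every member of $\mathcal L$ is infinitely divisible and has all exponential moments. Hence $\mathcal L$ contains no bounded law and no Laplace, logistic or Student law.

**Corollary 4.6.** *Let $m_1=m_2=m$ and $n\asymp m^2$, and consider adaptive confidence sets in $L^2$.*

*(a) With known shape $F\notin\mathcal L$, they exist for $k\le cm$, for some $c>0$.*

*(b) With known shape given by (4.2), where $0<\gamma(\{0\})<1$, they exist for $k\le\sqrt D/\log^3d$. If $a$ is large enough, they do not exist when $k/\sqrt m\to\infty$.*

*(c) Consider known moments with $r=4$, $z_3=0$ and $z_4=3+\kappa$. If $\kappa<0$, the conclusion of (a) holds. If $\kappa>0$ and $U'$ is large enough, the conclusions of (b) hold. If $\kappa=0$, adaptive confidence sets do not exist for any $k\to\infty$.*

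## 5 Conclusions

For ranks below $\sqrt{n/d}$ by a logarithmic factor, an unknown variance can conceal only estimation errors that are small in every entry. These errors do not prevent adaptation in $L^q$ for $q\ge4$. In Frobenius norm they can be measured unless the noise model imitates a Gaussian convolution. Knowledge of a non-Gaussian skewness, for example, can therefore replace the repeated observations proposed in [7].

Several questions remain. We prove that the rank restriction is sharp only for $n\asymp m^2$, and we do not claim that the range in Theorem 3.3 is optimal for $2<q<4$. The statistic $\hat S_\tau$ uses an exhaustive search, and we do not know whether Theorem 3.2 can be attained in polynomial time. Finally, the constants in Theorem 4.3 come from a compactness argument and are not uniform over noise models.

## 6 Proofs

We first record a concentration bound. Let $u_{ij}$ be deterministic functions, let $\bar u_{ij}(x)=\mathbb Eu_{ij}(x+\epsilon_{ij})$, and put
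$$\Xi=\sum_{i,j}\big(B_{ij}u_{ij}(R_{ij})-p\,\bar u_{ij}(\Delta_{ij})\big),\qquad v=p\sum_{i,j}\sup_{|x|\le2a}\mathbb Eu_{ij}(x+\epsilon_{ij})^2.$$
Condition on the partition and on the data outside $S_s$. Then $\Delta$ is fixed on $S_s$, and the summands indexed by $S_s$ are independent and centred. Treating the two folds separately gives $\mathbb E\Xi^2\le4v$. If $|u_{ij}|\le b$, Bernstein's inequality on each fold gives
$$\mathbb P\big(|\Xi|>C(\sqrt{vt}+bt)\big)\le4e^{-t}.\tag{6.1}$$

### 6.1 Proof of Theorem 3.2

We intersect the events below with the event (2.1).

**Step I: heavy rows and columns.** Let $e_i=m_2^{-1}\sum_j(\Delta_{ij}^2+G_{ij}^2)$, and define $e'_j$ similarly. Since $0\le y^2-u(y)\le y^4/\sqrt D$, we have, uniformly in $|x|\le2a$,
$$\mathbb Eu(x+\epsilon_{ij})=x^2+\sigma^2+O(D^{-1/2}),\qquad \mathbb Eu(x+\epsilon_{ij})^2\le C.$$
Apply (6.1) with $b=\sqrt D$ and $t=2\log d$ to each row, to each column and to the whole matrix. Recall that $pm_1,pm_2\ge D$. The term $\sigma^2$ cancels in $\hat e_i$, and $\|\Delta\|_2^2\le C_0/\sqrt D$. Hence, for $C_1$ large, with probability at least $1-C/d$,
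$$|\hat e_i-e_i|\le\beta,\qquad|\hat e'_j-e'_j|\le\beta\qquad\text{for all }i,j.$$
A light row therefore has $e_i\le3\beta$, and a heavy row has $e_i/2\le\hat e_i\le2e_i$. The same holds for columns. It follows that the cells in heavy rows or columns contribute at most $2\hat Q$ to $\|\Delta\|_2^2$, and that
$$\hat Q\le4(\|\Delta\|_2^2+\|G\|_2^2).\tag{6.2}$$

**Step II: uniform control of the search.** Fix $W\in\mathcal W_\tau$ and take $u_{ij}(y)=[W_{ij}y]_{b_0}$. Since $|[z]_{b_0}-z|\le z^2/b_0$,
$$|\bar u_{ij}(x)-W_{ij}x|\le W_{ij}^2/16,\qquad v\le Cn\|W\|_2^2.$$
Use (6.1) with $t=\log|\mathcal W_\tau|+\log d$. By Lemma 3.1,
$$\frac tn\le\frac{Ck\beta d\log^2d}{\tau^2n}=\frac{CC_1k\log^3d}{\tau^2D^{3/2}}.$$
The set $\mathcal W_\tau$ is deterministic, so we may take a union bound over it. We also use $C\|W\|_2\sqrt{t/n}\le\|W\|_2^2/8+C't/n$. For $C_2$ large, with probability at least $1-4/d$, all $W\in\mathcal W_\tau$ satisfy
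$$\Big|\frac2n\sum_{i,j}B_{ij}[W_{ij}R_{ij}]_{b_0}-2\langle W,\Delta\rangle\Big|\le\frac14\|W\|_2^2+\zeta_\tau.\tag{6.3}$$
As $2\langle W,\Delta\rangle-\frac34\|W\|_2^2\le\frac43\|\Delta\|_2^2$, this gives $\hat S_\tau\le\frac43\|\Delta\|_2^2+\zeta_\tau$. Together with (2.1) and (6.2), it proves the upper bound on $\hat{\mathcal E}_\tau$.

**Step III: coverage.** Call a cell light if its row and its column are light. Let $A$ equal $M-\hat M^1$ on light cells and zero elsewhere. Then $\operatorname{rank}A\le2k$, and $|A_{ij}-\Delta_{ij}|\le|G_{ij}|$ on light cells. Thus $A_{ij}^2\le2(\Delta_{ij}^2+G_{ij}^2)$, and each row and column of $A$ has squared norm at most $6\beta d$.

Choose $A'$ in the net with $\|A-A'\|_\infty\le\tau/32$, and let $W\in\mathcal W_\tau$ be its thresholded version. If $W_{ij}\ne0$, then $|A_{ij}-W_{ij}|\le|W_{ij}|/8$. In particular $A_{ij}\ne0$, so the cell is light, and
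$$2W_{ij}\Delta_{ij}\ge\tfrac74W_{ij}^2-2|W_{ij}G_{ij}|\ge\tfrac32W_{ij}^2-4G_{ij}^2.$$
Inserting this into (6.3) gives
$$\hat S_\tau\ge\tfrac14\|W\|_2^2-4\|G\|_2^2-\zeta_\tau.\tag{6.4}$$

Now take a light cell with $|\Delta_{ij}|>\tau$. Either $|G_{ij}|\ge|\Delta_{ij}|/2$, or
$$|A'_{ij}|\ge|\Delta_{ij}|/2-\tau/32\ge|\Delta_{ij}|/3>\tau/4.$$
In both cases $\Delta_{ij}^2\le4G_{ij}^2+9W_{ij}^2$. By Step I and (6.4),
$$\mathcal E_\tau\le2\hat Q+4\|G\|_2^2+9\|W\|_2^2\le\hat{\mathcal E}_\tau.\qquad\square$$

### 6.2 Proof of Theorem 3.3

(a) For $q>4$, every subset $C$ of $\mathcal A(a,k)$ satisfies $|C|_q^q\le(2a)^{q-4}|C|_4^4$. We may therefore assume $q\le4$.

Put $\omega=\sqrt D/\log^4d$. The hypothesis gives $1\le k\le\omega^{q/2-1}\le\omega$, so Theorem 3.2 applies. Let $\tau_j=2a\,2^{-j}$, and let $j_*$ be the least integer with $4^{j_*}\ge\omega$. Then $j_*\le C\log d$. Define
$$\hat\rho=\tau_{j_*}^{q-2}\frac{C_0k}D+\sum_{j=1}^{j_*}\tau_{j-1}^{q-2}\hat{\mathcal E}_{\tau_j},\qquad C_n=\{A\in\mathcal A(a,k):\|A-\tilde M\|_q^q\le\hat\rho\}.$$
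With probability at least $1-C(\log d)/d$, both (2.1) and the bounds of Theorem 3.2 at all these levels hold. Sorting the entries of $\Delta$ by size then gives $\|\Delta\|_q^q\le\hat\rho$. Also $\tau_{j_*}^{q-2}\le C\omega^{1-q/2}$, and $\tau_j^{q-4}\le C\omega^{2-q/2}$ for $j\le j_*$. Hence
$$\hat\rho\le C\Big(\frac{k\,\omega^{1-q/2}}D+\frac{k_0}D+\frac{k\,\omega^{2-q/2}\log^4d}{D^{3/2}}\Big)\le\frac{C'k_0}D.$$

(b) For $|x|\le1/4$ and $z\in[1,2]$, let $P_{x,z}$ put masses $2z/9\pm x/3$ at $\pm3/2$ and the remaining mass at zero. This law has mean $x$ and second moment $z$, and it is affine in $(x,z)$. If $M_{ij}=x$ and $M_{ij}+\epsilon_{ij}\sim P_{x,1+x^2}$, then $\epsilon_{ij}$ is centred, has variance one and is bounded by $2$.

Apply Lemma 7.1 with $f_x=P_{x,1+x^2}$ and $\lambda=(\delta_b+\delta_{-b})/(2b^2)$, where $b=\min(a,1/4)$. The comparison law is $P_{0,1+L/m}$, which is an admissible error law for $M=0$. Under the prior, $\|M\|_q^q=(1+o_P(1))b^{q-2}L/m$. Bernoulli sampling does not increase total variation. Since $D\asymp m$ and $L$ is arbitrary, Lemma 2.2 applies. $\square$

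### 6.3 Proof of Theorem 4.3

For a probability measure $\nu$ on $[-2a,2a]$, write $\bar\nu=\int x\,d\nu$ and $v(\nu)=\int x^2d\nu$. Set
$$T_{l_0}(\nu,\theta)=\min_{|x'|\le2a,\ \theta'\in\Theta}\ \max_{l\le l_0}\Big|\int\mu_l(x,\theta)\,\nu(dx)-\mu_l(x',\theta')\Big|,$$
ignoring indices beyond the end of a finite list. The choice $(x',\theta')=(\bar\nu,\theta)$ and Taylor's formula give
$$T_{l_0}(\nu,\theta)\le C_{l_0}v(\nu).\tag{6.5}$$

**Step I: a reverse inequality.** Let $0\le b\le2a$, and suppose that no probability measure on $[-b,b]$ is absorbed anywhere in $\Theta$. We claim that there are $l_0$, $c>0$ and $\tau>b$ such that, for all $\theta$ and all $\nu$ with $v(\nu)\le c$,
$$c\,v(\nu)\le T_{l_0}(\nu,\theta)+\bar\nu^2+\int_{|x|>\tau}x^2\,\nu(dx).\tag{6.6}$$

Suppose not. For each $j$, choose a counterexample $(\nu_j,\theta_j)$ for $l_0=j$, $c=1/j$ and $\tau=b+1/j$. Let $(x_j,\theta'_j)$ attain the minimum in $T_j(\nu_j,\theta_j)$. Then $0<v_j:=v(\nu_j)\to0$, and all three terms on the right of (6.6) are $o(v_j)$. The index $l=1$ gives $x_j=\bar\nu_j+o(v_j)$, so $x_j^2=o(v_j)$.

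Along a subsequence, $\theta_j\to\theta$, $\theta'_j\to\theta'$, and the probability measures $x^2\nu_j(dx)/v_j$ converge weakly to some $\gamma$. This limit is supported on $[-b,b]$. Since $\nu_j\to\delta_0$ and $x_j\to0$, we have $\mu_l(0,\theta)=\mu_l(0,\theta')$ for all $l$. Hence $\theta=\theta'$.

For each fixed $l$, the definition of $\psi_l$ and the mean value theorem give
$$\int\mu_l(x,\theta_j)\,\nu_j(dx)-\mu_l(x_j,\theta_j)=v_j\Big(\int\psi_l(x,\theta)\,\gamma(dx)+o(1)\Big),$$
$$\mu_l(x_j,\theta'_j)-\mu_l(x_j,\theta_j)=(\theta'_j-\theta_j)\cdot\big(\nabla_\theta\mu_l(0,\theta)+o(1)\big).$$
The two left sides differ by $o(v_j)$. Finitely many of the gradients span the ambient space, so the vectors $(\theta'_j-\theta_j)/v_j$ are bounded. Any limit point $h$ satisfies (4.1). Thus $\gamma$ is absorbed, a contradiction.

**Step II: the confidence set.** In case (a), use (6.6) with $b=0$, decreasing $\tau$ if necessary so that $\tau\le2a$. In case (b), use it with $b=2a$. The last term of (6.6) then vanishes, and we set $\hat{\mathcal E}_\tau=0$.

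Let $\nu$ be the empirical law of the entries of $\Delta$, so that $v(\nu)=\|\Delta\|_2^2$. Put
$$\hat\mu_l=\frac1n\sum_{i,j}B_{ij}g_l(R_{ij}),\qquad \hat T=\min_{x',\theta'}\max_{l\le l_0}|\hat\mu_l-\mu_l(x',\theta')|.$$
By the variance bound preceding (6.1), there is a constant $z=z(\alpha)$ such that, with probability at least $1-\alpha/2$,
$$\max_{l\le l_0}\Big|\hat\mu_l-\int\mu_l(x,\theta)\,\nu(dx)\Big|\le\frac z{\sqrt n}.$$
Define
$$\hat\rho=\frac1c\Big(\hat T+2\hat\mu_1^2+\hat{\mathcal E}_\tau+\frac z{\sqrt n}+\frac{2z^2}n\Big),\qquad C_n=\{A\in\mathcal A(a,k):\|A-\tilde M\|_2^2\le\hat\rho\}.$$

On the event (2.1) we have $v(\nu)\le C_0k/D\le c$. In case (a) the last inequality holds for large $d$, and in case (b) it holds with $c_1=c/C_0$. Now combine (6.5), (6.6) and, in case (a), Theorem 3.2. For large $d$, with probability at least $1-\alpha$,
$$\|\Delta\|_2^2\le\hat\rho\le C\big(\|\Delta\|_2^2+\hat{\mathcal E}_\tau+n^{-1/2}\big)\le C'k_0/D.$$
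The last step uses $n^{-1/2}\le1/D$. In case (a) it also uses that $\tau$ is a constant and that $k\log^3d\le\sqrt D$. $\square$

### 6.4 Proof of Theorem 4.4

**Step I: absorption in Hellinger distance.** Let the model be regular at $\theta$. For a finite measure $\gamma$ on $[-a,a]$, define
$$w_\gamma=\int\frac{f(\cdot-x)-f+xf'}{x^2}\,\gamma(dx)\in\mathbb H.$$
The integrand is a continuous $\mathbb H$-valued function of $x$. Weak convergence of $\gamma$ therefore implies norm convergence of $w_\gamma$.

Suppose that $\gamma$ is absorbed with vector $h$. Differentiability in quadratic mean gives $\dot w\in\mathbb H$ such that, in $L^2$,
$$\sqrt{f_{\theta+vh}}=\sqrt f+\frac{v\dot w}{2\sqrt f}+o(v).$$
For the trigonometric functions $g_l$, equation (4.1) states that $\int g_lw_\gamma=\int g_l\dot w$. Both $w_\gamma$ and $\dot w$ are integrable, so uniqueness of the Fourier transform gives $\dot w=w_\gamma$.

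Now let $f^{(v)}=f+vw+o(v)$ in $\mathbb H$ be densities, and write $f^{(v)}=f(1+vs_v)$. Then
$$\frac{\sqrt{1+vs_v}-1}v=\frac{s_v}{1+\sqrt{1+vs_v}}\longrightarrow\frac w{2f}\quad\text{in }L^2(f\,dy).$$
Consequently, as $v\downarrow0$,
$$H(f^{(v)},f_{\theta+vh})=\tfrac v2\|w-w_\gamma\|_{\mathbb H}+o(v).\tag{6.7}$$

**Step II: case (a).** Put $v=2L/D$, let $f_\pm=f(\cdot\mp\sqrt v)$, and let $\bar f=(f_++f_-)/2$. Then
$$\int\frac{(f_\pm-\bar f)^2}{\bar f}\le H^2(f_+,f_-)=O(v).$$
Lemma 7.2 gives a prior with $\|M\|_2^2=v$ whose data are asymptotically indistinguishable from those with $M=0$ and error density $\bar f$. Moreover $\bar f=f+vw_{\delta_0}+o(v)$. By (6.7), $m^2H^2(\bar f,f_{\theta+vh})=o(m^2v^2)=o(1)$. Lemma 2.2 applies.

**Step III: case (b).** Let $\gamma$ be absorbed. For small $t>0$, put $b_t=\int_{|x|>t}x^{-1}\gamma(dx)$ and
$$\lambda_t=x^{-2}\gamma|_{\{|x|>t\}}+\frac{\gamma([-t,t])}{2t^2}(\delta_t+\delta_{-t})+\frac{|b_t|}t\,\delta_{-t\operatorname{sign}b_t}.$$
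This measure is finite and satisfies $\int x\,d\lambda_t=0$. Dominated convergence gives $tb_t\to0$, so $x^2\lambda_t\to\gamma$ weakly as $t\to0$. Given $L$, fix $\lambda=\lambda_t$ such that $\int x^2d\lambda\ge1/2$ and $\|w_{x^2\lambda}-w_\gamma\|_{\mathbb H}\le1/(4L)$.

Apply Lemma 7.1 with $f_x=f(\cdot-x)$, for which $w=w_{x^2\lambda}$. With $v=L/m$, equation (6.7) gives
$$m\,H(f+vw,f_{\theta+vh})\le1/8+o(1).$$
The data under the prior are thus within total variation distance $1/8+o(1)$ of those with $M=0$ and error density $f_{\theta+vh}$. With probability tending to one, $\|M\|_2^2\ge L/(4m)$. Since $D\asymp m$ and $L$ is arbitrary, Lemma 2.2 applies.

**Step IV: case (c).** After rescaling, we may assume that $\sigma=1$ is an interior point. Fix $r\ge2$ with $\eta(r+1)>2$.

There is a finite list $y_0,\dots,y_{J-1}$ whose first $r$ empirical moments are those of $N(0,1)$. This is a case of [20], and it can also be seen directly. Start from the Gauss–Hermite rule with $r$ nodes. The Jacobian of its first $r$ moments with respect to the nodes is a rescaled Vandermonde matrix, and so is invertible. By the implicit function theorem, we can make the weights rational and adjust the nodes to preserve these moments. We then repeat the nodes according to their weights.

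Let $v=2L/D$ and $x_s=\sqrt v\,y_s$. Let $f$ be the standard normal density, and let $\bar f$ be the average of the $f(\cdot-x_s)$. Jensen's inequality gives $\bar f\ge e^{-v/2}f$, so Lemma 7.2 applies with $\xi=O(v)$.

Let $f^*$ be the $N(0,1+v)$ density, and let $d_l$ be the difference between the $l$-th moments of the list and of $N(0,1)$. Then $d_l=0$ for $l\le r$, and $d_l^2/l!$ is bounded. Expanding $\bar f/f$ and $f^*/f$ in Hermite polynomials gives
$$H^2(\bar f,f^*)\le e^{v/2}\int\frac{(\bar f-f^*)^2}f=e^{v/2}\sum_{l>r}\frac{v^ld_l^2}{l!}=O(v^{r+1}).$$
Since $D\ge m^\eta/2$, we get $m^2H^2(\bar f,f^*)\to0$. Lemma 2.2 completes the proof. $\square$

### 6.5 Proof of Corollaries 4.5 and 4.6

Take $\theta=\sigma$. For known shape, use $y$, $y^2$ and the trigonometric functions with rational frequencies. For known moments, use $y,\dots,y^r$. Assumption 4.1 holds in both cases. Since $\mu_2(x,\sigma)=x^2+\sigma^2$, equation (4.1) forces $h=1/(2\sigma)$.

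*Known shape.* Let $\phi$ be the characteristic function of $\sigma Z$. By continuity in $t$, equation (4.1) is equivalent to
$$t\phi'(t)=2\sigma^2\Psi_\gamma(t)\phi(t),\qquad t\in\mathbb R.$$
This is a linear differential equation with $\phi(0)=1$. Solving it shows that $\gamma$ is absorbed at $\sigma$ exactly when $F$ has the form (4.2) for the image of $\gamma$ under $x\mapsto x/\sigma$. In particular, $\delta_0$ is absorbed exactly when $F=N(0,1)$, and nothing is absorbed when $F\notin\mathcal L$.

*Known moments.* For $\gamma=\delta_0$, equation (4.1) reads $z_l=(l-1)z_{l-2}$ for $3\le l\le r$. This recursion characterises the Gaussian moments. When it holds, the model contains the Gaussian scale family.

Corollary 4.5 now follows from Theorems 4.3(a) and 4.4(c). Corollary 4.6(a) and the positive part of (b) follow from Theorem 4.3.

For the negative part of (b), we check regularity. Write $Z=X+X'$ with independent summands and $X\sim N(0,s^2)$, $s>0$. Let $f_X$ and $f$ be the densities of $X$ and $Z$. Translation of $f_X$ is smooth in $L^2(dy/f_X)$. By Cauchy–Schwarz, convolution with the law of $X'$ is a contraction from this space to $L^2(dy/f)$. Hence translation of $f$ is smooth in $L^2(dy/f)$.

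Moreover $(f'/f)(Z)=-\mathbb E(X\mid Z)/s^2$, so the Fisher information for scale, $\sigma^{-2}\,\mathbb E(1+Z(f'/f)(Z))^2$, is finite. A family with continuously differentiable root densities and finite continuous Fisher information is differentiable in quadratic mean [22, Lemma 7.6]. Theorem 4.4(b) therefore applies as soon as $\sigma\operatorname{supp}\gamma\subset[-a,a]$ for some interior $\sigma$.

In (c), equation (4.1) for $l=4$ reads $\int x^2d\gamma=2\kappa\sigma^2$. For $\kappa<0$ it has no solution, and Theorem 4.3(b) applies. For $\kappa=0$ we use Theorem 4.4(c). For $\kappa>0$ it excludes $\delta_0$, and Theorem 4.3(a) applies. In this last case, the law (4.2) with
$$\gamma=\tfrac12\delta_0+\tfrac14\big(\delta_{2\sqrt\kappa}+\delta_{-2\sqrt\kappa}\big)$$
is symmetric and has excess kurtosis $\kappa$. For large $U'$ its scale family is a submodel, so the lower bound follows from (b). $\square$

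## 7 Auxiliary results

### 7.1 Proof of Lemma 2.3

We use [2, Corollary 3.12 and Remark 3.13], applied to the self-adjoint dilation, in the following form. Suppose that a matrix has independent centred entries bounded by $b$, and that the variances in each row and column sum to at most $v$. Then its operator norm is at most $C(\sqrt v+b\sqrt{\log d})$ with probability at least $1-1/d$.

Let $t=\sqrt{pd/\log d}$ and $X_{ij}=(2/p)[Y_{ij}]_t\,\mathbf 1\{(i,j)\notin S_s\}$. Including the randomness of the partition, these entries are independent. They have variance at most $C/p$, are bounded by $2t/p$, and satisfy $|\mathbb EX_{ij}-M_{ij}|\le C/t^3$. Since $pd\ge\log^2d$,
$$\|\mathbb EX-M\|_{\rm op}\le Cd/t^3\le C'\sqrt{d/p}.$$
Therefore $\|X-M\|_{\rm op}\le\lambda:=C''\sqrt{d/p}$ with probability at least $1-1/d$.

Let $\bar X$ retain the singular values of $X$ that exceed $\lambda$. On this event, Weyl's inequality gives $\operatorname{rank}\bar X\le k_0$, and $\|\bar X-M\|_{\rm op}\le2\lambda$. Hence $\|\bar X-M\|_2^2\le8k_0\lambda^2/N\le Ck_0/D$. Let $\hat M^s$ be a point of $\mathcal A(a,k)$ nearest to $\bar X$. This at most doubles the distance to $M$. $\square$

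### 7.2 Proof of Lemma 3.1

Let $A=P\Lambda Q^T$ be a thin singular value decomposition, and let $P_i,Q_j$ be the rows of $P,Q$. Then
$$A_{ij}=P_i\cdot\Lambda Q_j=\Lambda P_i\cdot Q_j,\qquad|\Lambda P_i|^2\le V,\qquad|\Lambda Q_j|^2\le V.$$
Order the rows by decreasing $|P_i|$ and the columns by decreasing $|Q_j|$. Since $\sum|P_i|^2=\sum|Q_j|^2\le r$, we have $|P_i|^2\le r/i$ and $|Q_j|^2\le r/j$.

Put $T=rV/\eta^2$. Entries with $\max(i,j)\ge T$ have absolute value at most $\eta$, and we approximate them by zero. If $T\le1$, nothing remains. Otherwise, listing in order the rows and columns of index less than $T$ takes $O(T\log d)$ bits.

For $t=1,2,4,\dots$ with $t<\min(T,d)$, the remaining entries with $t\le\max(i,j)<2t$ form at most two rectangles. On one of them $i\ge t$, and on the other $j\ge t$. On either rectangle we can write
$$A_{ij}=\sqrt{rV/t}\;x_i\cdot y_j,$$
using at most $4t$ vectors of norm at most one. Adding one coordinate for the $x_i$ and another for the $y_j$ makes them unit vectors without changing these inner products. It suffices to encode the inner products to accuracy $\sqrt{t/T}$.

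Draw $b=\lceil\pi^2(T/t)\log d\rceil$ independent uniform hyperplanes through the origin. Each one separates $x_i$ from $y_j$ with probability equal to their angle divided by $\pi$. Apply Hoeffding's inequality and a union bound over at most $d^2/4$ pairs. With probability at least $1/2$, all the empirical frequencies are within $\sqrt{t/T}/\pi$ of these probabilities.

Fix such hyperplanes and record on which side of each one every vector lies. The cosine of $\pi$ times a frequency then recovers the corresponding inner product to the required accuracy. The hyperplanes themselves need not be recorded. The record has at most $4tb=O(T\log d)$ bits, and there are $O(\log d)$ rectangles. We take $\mathcal N(r,V,\eta)$ to be the set of all decoded matrices. $\square$

### 7.3 A prior supported on few columns

**Lemma 7.1.** *Let $m_1=m_2=m$, $k/\sqrt m\to\infty$ and $v=L/m$, with $L>0$ fixed. Let $\lambda$ be a fixed nonzero finite measure on $[-a,a]\setminus\{0\}$. Let $(f_x)$ be densities with respect to a common measure, with $f_0>0$, and suppose that*
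$$w=\int(f_x-f_0)\,\lambda(dx)\quad\text{satisfies}\quad I=\int\frac{w^2}{f_0}<\infty.$$
*Then there is a prior under which $\mathbb P(M\in\mathcal A(a,k))\to1$ and, for each $q\ge2$,*
$$\|M\|_q^q=(1+o_P(1))\,v\int|x|^qd\lambda.$$
*Moreover, an array whose entries are independent given $M$, with densities $f_{M_{ij}}$, is at total variation distance $o(1)$ from an i.i.d. array with density $f_0+vw$.*

*Proof.* Put $\pi_0=k/(2m)\le1/2$ and $\beta_0=2L/k$, so that $\pi_0\beta_0=v$. Activate each column independently with probability $\pi_0$. Inactive columns are zero. Active columns have i.i.d. entries with law $(1-\beta_0\lambda(\mathbb R))\delta_0+\beta_0\lambda$.

There are $(1+o_P(1))k/2$ active columns, which gives the rank bound. The expected number of nonzero entries is of order $m$, and Chebyshev's inequality gives the assertion about $\|M\|_q$.

For a column $y\in\mathbb R^m$, write
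$$\prod_i\Big(1+t\frac w{f_0}(y_i)\Big)=1+t\sum_i\frac w{f_0}(y_i)+\mathcal R_t(y).$$
By orthogonality in $L^2(f_0^{\otimes m})$, whenever $mt^2I\le1$,
$$\|\mathcal R_t\|^2=(1+t^2I)^m-1-mt^2I\le(mt^2I)^2.$$
This applies to $t=\beta_0$ and to $t=v$, because $m\beta_0^2\to0$.

We must compare the column laws $(1-\pi_0)f_0^{\otimes m}+\pi_0(f_0+\beta_0w)^{\otimes m}$ and $(f_0+vw)^{\otimes m}$. In their likelihood ratios with respect to $f_0^{\otimes m}$, the linear terms agree, so the difference is $\pi_0\mathcal R_{\beta_0}-\mathcal R_v$. The first ratio is at least $1/2$. Their squared Hellinger distance is therefore at most $8(\pi_0m\beta_0^2I)^2$. Summing over the $m$ independent columns gives $32L^4I^2m/k^2\to0$. $\square$

### 7.4 A prior with prescribed entry distribution

The next prior is a variant of the block construction in [7], with signs replaced by elements of a cyclic group.

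**Lemma 7.2.** *Let $m_1=m_2=m$, let $k,D\to\infty$, and fix $J\ge2$. Let $x_0,\dots,x_{J-1}\in[-a,a]$, possibly depending on $m$. For a density $f$, put $f_s=f(\cdot-x_s)$ and $\bar f=J^{-1}\sum_sf_s$. Suppose that*
$$\xi:=\max_s\int\frac{(f_s-\bar f)^2}{\bar f}=O(1/D).$$
*Then there is a prior on $\mathcal A(a,k)$ under which $\|M\|_2^2=(1+o_P(1))J^{-1}\sum_sx_s^2$. Under this prior and i.i.d. errors of density $f$, the data are at total variation distance $o(1)$ from those with $M=0$ and i.i.d. errors of density $\bar f$.*

*Proof.* Divide the columns into $k'=\lfloor k/J\rfloor$ groups of size at most $2m/k'$. For $j$ in group $g$, set $M_{ij}=x_{A_{ig}+V_j}$, where all the labels $A_{ig},V_j$ are independent and uniform on $\mathbb Z_J$. Each group has at most $J$ distinct columns, so $\operatorname{rank}M\le k$. The indices $A_{ig}+V_j$ are uniform and pairwise independent, which proves the assertion about the norm.

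Regard the cells as the edges of a disjoint union of $k'$ complete bipartite graphs, with vertices $(i,g)$ and $j$. Let $s_e$ be the index on edge $e$, and let $(s'_e)$ be an independent copy of $(s_e)$. The $\chi^2$-divergence between the two data laws satisfies
$$1+\chi^2=\mathbb E\prod_e\big(1+p\,\Gamma(s_e,s'_e)\big),\qquad\Gamma(s,s')=\int\frac{(f_s-\bar f)(f_{s'}-\bar f)}{\bar f}.$$
The function $\Gamma$ has mean zero on $\mathbb Z_J^2$, and $|\Gamma|\le\xi$. In the Fourier expansion of $1+p\Gamma$, the trivial character therefore has coefficient one. Every other coefficient has modulus at most $z:=p\xi$, and $z<1$ for large $m$.

Expand the product in characters. A term has nonzero expectation only if the characters on the edges at each vertex multiply to one. On a bipartite graph, such assignments are flows with values in a group of order $J^2$. The number of flows supported within an edge set $\omega$ is $J^{2c(\omega)}$, where $c(\omega)$ is the number of edges of $\omega$ outside a spanning forest. Hence
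$$1+\chi^2\le\sum_{\text{flows}}z^{|\text{support}|}=\mathbb E\,J^{2c(\omega)},$$
where $\omega$ now contains each edge independently with probability $z$.

We bound this expectation by the standard comparison for random-cluster measures [12]. For $1\le t\le J^2$, tilt the law of $\omega$ by $t^{c(\omega)}$ and write $\mathbb E_t$ for the resulting expectation. Adding one edge raises $c$ by at most one. Thus each edge, given all the others, is present with probability at most $tz$. It follows that any given set of $2j$ edges is present with probability at most $(J^2z)^{2j}$.

Now $c(\omega)$ is at most the number of cycles in $\omega$, and the graph has at most $k'(2m^2/k')^j$ cycles of length $2j$. Since $zm=2D\xi=O(1)$,
$$\mathbb E_t\,c(\omega)\le k'\sum_{j\ge2}\Big(\frac{2J^4z^2m^2}{k'}\Big)^j=O(1/k').$$
Finally, $\frac d{dt}\log\mathbb E\,t^{c(\omega)}=t^{-1}\mathbb E_t\,c(\omega)$. Integrating over $[1,J^2]$ gives $\log(1+\chi^2)=O(1/k')\to0$. $\square$
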